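# THE SIGNAL STRENGTH NEEDED FOR VARIABLE SCREENING WHEN WEAK SIGNALS ARE PRESENT

Claude

*Autonomous unpublished manuscript*

Under the sparse Riesz condition, the MC+ selects the correct model when all $d$ nonzero coefficients exceed a multiple of the universal penalty level. If weak coefficients are also present, it is only guaranteed to retain those that are larger by a factor $\sqrt d$. We study how much of this loss is unavoidable. Let $t_*=(\sigma d/n)\sqrt{(1-n/p)/\log d}$, where $\sigma$ is the Gaussian noise level, $p>n$, $d\to\infty$ and $d=o(p)$. We prove that on every standardized $n\times p$ design, a selector that retains each coefficient above $\kappa t_*$ with probability tending to one has worst-case expected size at least $(1-\kappa^2-o(1))(p-n)$. For $p\ge 2n$ and $d\asymp n/\log p$, the factor $\sqrt d$ is therefore necessary up to $(\log p)^{3/2}$ for every selector of size $o(p)$. Conversely, for known $\sigma$ and $d$ and most normalized Gaussian designs, we construct a selector that retains all coefficients above a constant multiple of $t_*$ with polylogarithmically many false positives, provided that $2n\le p\le d^{2-c}$ and $d\le n^{1-c}$ for some $c>0$. If instead $p/n\to\infty$, $\log p\sim\log d$ and $p^2d(\log p)^{10}=o(n^3)$, any multiple greater than one suffices, so the constant in the lower bound cannot be improved.

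**1. Introduction.** A minimal requirement on a variable selector is that it should not discard a variable with a large effect. We study this requirement in the linear model

$$(1.1)\qquad y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \beta\in\Theta_d,$$

where $X=(x_1,\dots,x_p)$ is a fixed design with $\|x_j\|^2\le n$, and $\Theta_d$ is the set of vectors in $\mathbb R^p$ with at most $d$ nonzero entries. Write $\Sigma=X'X/n$ and $\lambda_{\rm univ}=\sigma\sqrt{(2/n)\log p}$. The sparse Riesz condition (SRC) asks that the principal submatrices $\Sigma_T$ have eigenvalues bounded away from zero and infinity for $|T|$ up to a suitable multiple of $d$. It can hold with $d$ of order $n/\log p$.

Under the SRC, Zhang and Huang (2008) showed that the LASSO selects $O(d)$ variables, among them all those with $|\beta_j|$ above a multiple of $\sqrt d\,\lambda_{\rm univ}$. Zhang (2010) traced the factor $\sqrt d$ to the bias of the LASSO and removed it with the nearly unbiased MC+. His Theorem 1, however, assumes that *every* nonzero coefficient exceeds a multiple of $\lambda_{\rm univ}$. Without this assumption, his Theorems 2 and 6 again give a model of size $O(d)$ containing the coefficients above a multiple of $\sqrt d\,\lambda_{\rm univ}$. The usual information bounds for selection are only of order $\lambda_{\rm univ}$ [Wainwright (2009) and Zhang (2010), Proposition 1]. One may therefore hope that a better analysis, method or design would give the sure screening property of Fan and Lv (2008) for all coefficients above a multiple of $\lambda_{\rm univ}$, whatever the remaining coefficients are.

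There is some support for this hope. Thresholding a debiased estimator achieves it on suitable designs when $d\log p\ll\sqrt n$ [Zhang and Zhang (2014)]. Chen, Li, Tian and Zhu (2026) achieve it with $n\gtrsim d\log p$ when a Gaussian design is drawn independently of $\beta$. In the other direction, they show that their selection problem requires $n\gtrsim d^2$ when both $\beta$ and the noise are chosen adversarially after the design. Cai and Guo (2017) proved a lower bound of order $\sigma d(\log p)/n$ on the length of confidence intervals for one coefficient, for random designs with unknown covariance and $d\le p^{1/2-c}$. Neither lower bound applies to a given design with Gaussian noise. Moreover, a difficulty in testing one coefficient is no obstacle to screening, since a selector can simply keep the disputed variable.

The purpose of this paper is to determine the signal strength that screening requires. We show that on every design, a constant fraction of $p-n$ variables can each carry a coefficient of order $t_*$ while producing essentially *the same* distribution of $y$. No small model can cover all these possibilities. We then match the bound on Gaussian designs, in rate over a polynomial range of $(n,p,d)$ and in the constant over a narrower range.

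We borrow several ideas. Matching characteristic functions on an interval, and estimating trigonometric functionals by deconvolution, come from the estimation of a null distribution [Cai and Jin (2010) and Kotekal and Gao (2024)], where an inverse square root of a logarithm also appears. The weights in our prior are those of the interpolation formula behind Bernstein's inequality [Boas (1954), Chapter 11]. Our selector is a form of debiasing, and it splits the data by adding noise [see Rasines and Young (2023)]. The new elements are a sparse background that masks many variables for an arbitrary design, an orthogonality bound that needs no condition on the design, and an estimable bound for the bias that is dual to this prior.

**2. Summary of the main results.** We state the lower bound, its converse and a comparison with the MC+.

2.1. *A lower bound for every design.* A selector is a subset $\widehat S$ of $\{1,\dots,p\}$ computed from $y$. It may be randomized and may depend on $X$, $\sigma$ and $d$. Define

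$$\operatorname{size}(\widehat S)=\sup_{\beta\in\Theta_d}E_\beta|\widehat S|,\qquad \operatorname{miss}(\widehat S,t)=\sup_{\beta\in\Theta_d}\ \max_{j:|\beta_j|\ge t}P_\beta\{j\notin\widehat S\},$$

$$(2.1)\qquad t_0=\frac{\sigma d}{n\sqrt{\log d}},\qquad t_*=t_0\sqrt{1-n/p}.$$

THEOREM 1. *Suppose (1.1) holds with $n<p$, $3\le d\le p$ and $\|x_j\|^2\le n$. Let $\epsilon_d=C_0/\sqrt{\log d}$, where $C_0$ is a sufficiently large absolute constant. Then, for every selector and every $0<\kappa<1$,*

$$(2.2)\qquad \operatorname{size}(\widehat S)\ \ge\ \bigl\{1-\operatorname{miss}(\widehat S,\kappa t_*)-d/p-\epsilon_d\bigr\}_+\,(1-\kappa^2-\epsilon_d)_+\,(p-n).$$

COROLLARY 1. *Suppose $p\ge2n$, $d\to\infty$, $d=o(p)$ and $\operatorname{size}(\widehat S)=o(p)$. Then $\operatorname{miss}(\widehat S,\kappa t_*)\to1$ for every fixed $0<\kappa<1$ and every sequence of designs in (1.1). If also $d\ge cn/\log p$, then*

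$$t_*\ge \frac{\sqrt c}{2}\cdot\frac{\sqrt d\,\lambda_{\rm univ}}{(\log p)^{3/2}}.$$

REMARK 1. For $p\ge 2n$, the ratio $t_*/\lambda_{\rm univ}$ diverges once $d\gg\sqrt n\log p$. In this range the MC+ still selects correctly under the SRC when all nonzero coefficients are large. By Corollary 1, no method extends this guarantee to the large coefficients of a vector that also has small ones. At $d\asymp n/\log p$, the factor $\sqrt d$ of Zhang and Huang (2008) can be reduced only by logarithms.

2.2. *Attaining the bound.* We call $X$ a normalized Gaussian design if its columns are independent and uniform on the sphere of radius $\sqrt n$. Let $n\to\infty$ with $p\ge n$. We consider two cases:

(i) $\log d/\log p\to1$ and $p^2d(\log p)^{10}=o(n^3)$;

(ii) $d\le n^{1-c}$ and $p\le d^{2-c}$ for a fixed $c>0$.

An example of (i) is $p\asymp n\log n$ and $d\asymp n/(\log n)^{13}$.

THEOREM 2. *Let $X$ be a normalized Gaussian design, and let $\sigma$ and $d$ be known. In case (i), fix any $K>1$ and put $M=2$. In case (ii), let $K$ and $M$ be suitable constants depending only on $c$. Then there is a selector, computed by one LASSO fit and $O(np^2)$ further operations, and a constant $C$ such that*

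$$\inf_{\beta\in\Theta_d}P_\beta\Bigl\{\widehat S\supseteq\{j:|\beta_j|\ge Kt_0\},\ \ \#\{j\in\widehat S:\beta_j=0\}\le C(\log p)^M\Bigm|X\Bigr\}\to1$$

*in probability.*

The infimum is taken after the design is drawn, so Theorems 1 and 2 concern the same problem. To compare them, let $t(X,m)$ be the infimum of those $t$ for which some selector with $|\widehat S|\le m$ contains $\{j:|\beta_j|\ge t\}$ with probability at least $1/2$ for all $\beta\in\Theta_d$.

COROLLARY 2. *Let $2d\le m=o(p)$. In case (i) with $p/n\to\infty$,*

$$(2.3)\qquad \inf_Xt(X,m)=(1+o(1))\frac{\sigma d}{n\sqrt{\log d}},$$

*where the infimum is over designs with $\|x_j\|^2\le n$, and $t(X,m)/t_0\to1$ in probability for normalized Gaussian designs. In case (ii) with $p\ge2n$, both statements hold up to factors depending only on $c$.*

REMARK 2. Under the conditions of (2.3), the transition on a Gaussian design is abrupt. Retaining the coefficients above $1.01\,t_0$ costs $O((\log p)^2)$ false positives. Retaining those above $0.99\,t_0$ costs a positive fraction of all $p$ variables.

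2.3. *The MC+ and the LASSO.* At penalty levels of at least $2\lambda_{\rm univ}$, these methods do not attain the bound.

PROPOSITION 1. *Let $X$ be a normalized Gaussian design with $p\ge n$, $d\to\infty$ and $d\log p=o(n)$. Let $\lambda\ge2\lambda_{\rm univ}$ be deterministic. With probability tending to one, there is a $\beta\in\Theta_d$ with*

$$\beta_1\ge \lambda d/(6\sqrt n)\ge t_0(\log d)/3$$

*for which the LASSO and every MC+ estimator at level $\lambda$ equal zero with $P_\beta$-probability $1-o(1)$.*

2.4. *Notation and organization.* From now on we use the scale

$$(2.4)\qquad A=(a_1,\dots,a_p)=X/\sqrt n,\qquad \theta=\sqrt n\beta/\sigma,\qquad Y=y/\sigma=A\theta+z,$$

with $z\sim N(0,I_n)$. We write $\ell=\log p$, $\varphi_V$ for the $N(0,V)$ density, $\varphi=\varphi_1$, and $R^{\circ r}$ for the entrywise power of a matrix $R$. The constant $C$ may change between occurrences. It is absolute in the lower bound, and may depend on the fixed parameters of Theorem 2 in the upper bound. Section 3 constructs the priors behind Theorem 1. Section 4 describes the selector of Theorem 2. Section 5 discusses limitations. Proofs are in the Appendix.

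**3. Masking priors.** When $p>n$, a large coefficient can usually be cancelled by a dense vector of small coefficients. We imitate this dense vector by a sparse random one, in such a way that the fluctuations of the imitation do not reveal which coefficient is being cancelled.

3.1. *Lattice jump measures.* For $\omega\ge1$, $\alpha>0$ and a phase $\psi\in(0,\pi)$, define

$$(3.1)\qquad \xi_k=\frac{2(\psi+\pi k)}{\omega},\qquad w(x)=e^{-x^2/(2\omega^2)},\qquad \nu_\psi=\alpha\sum_{k\in\mathbb Z}\frac{w(\xi_k)}{\xi_k^2}\,\delta_{\xi_k}.$$

Let ${\rm CP}(\nu_\psi)$ be the law of the sum of the points of a Poisson process with intensity $\nu_\psi$. Such a sum is nonzero with probability at most the total mass $|\nu_\psi|$, and its mean is $m(\psi)=\int x\,\nu_\psi(dx)$. Lemma 1 in the Appendix shows that $m(\psi)$ takes every real value, that $m(\pi/2)=0$, and that

$$(3.2)\qquad |\nu_\psi|\le(1+C/\omega^2)\bigl\{\alpha\omega^2/4+m(\psi)^2/\alpha\bigr\}.$$

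The centered law is governed by $x^2\nu_\psi(dx)$, which is a damped uniform measure on a lattice. Its phase is almost invisible at frequencies below $\omega$, and the Gaussian noise suppresses the higher frequencies. The phase therefore moves the mean freely, at a quadratic cost in sparsity, and changes little else.

3.2. *Hiding a coefficient.* Set

$$(3.3)\qquad \omega^2=\log d+8\log\log d,\quad d_1=d(1-1/\omega),\quad \alpha=\frac{2d_1}{p\omega^2},\quad \Lambda=\frac d{\omega^2},\quad V=16\omega^4.$$

Let $\mathbf e_j$ be the standard basis of $\mathbb R^p$, and let

$$\theta^{\rm aux}=\sum_{l=1}^N\zeta_l\,\mathbf e_{J_l},$$

where $N\sim{\rm Poisson}(\Lambda)$, the $J_l$ are uniform on $\{1,\dots,p\}$, the $\zeta_l$ are $N(0,V-1)$, and all are independent. This component uses a negligible part of the sparsity. Its role is to make the errors of the $p$ imitations add in squares.

The reference prior $\pi_0$ is the law of $Z+\theta^{\rm aux}$, where $Z$ is independent of $\theta^{\rm aux}$ and has independent ${\rm CP}(\nu_{\pi/2})$ entries.

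Let $\Pi$ be the orthogonal projection onto the row space of $A$, and put $h_i=\Pi_{ii}$. If $h_i<1$, the vector $v=(I-\Pi)\mathbf e_i/(1-h_i)$ satisfies

$$(3.4)\qquad Av=0,\qquad v_i=1,\qquad \sum_{j\ne i}v_j^2=\frac{h_i}{1-h_i}.$$

Given $\tau>0$, put $\psi_i=\pi/2$, and choose $\psi_j$ with $m(\psi_j)=\tau v_j$ for $j\ne i$. The prior $\pi_i$ is the law of $\tau\mathbf e_i+Z+\theta^{\rm aux}$, where now $Z_j\sim{\rm CP}(\nu_{\psi_j})$ independently.

THEOREM 3. *Suppose $\|a_j\|\le1$ for all $j$, $d\le p$, and $d$ exceeds an absolute constant. Let $i$ satisfy*

$$(3.5)\qquad \tau^2h_i\le(1-h_i)\,d_1^2/(p\omega^2).$$

*Then $\pi_i\{\theta_i=\tau\}\ge1-d/p$, both $\pi_0$ and $\pi_i$ give mass at least $1-C/\log d$ to $\Theta_d$, and the laws of $Y$ under $\pi_0$ and $\pi_i$ are within total variation distance $C/\log d$.*

The reference prior does not depend on $i$. This is what turns Theorem 3 into a lower bound on the model size.

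**4. The screening algorithm.** The marginal statistic $a_i'Y$ has bias $\sum_{j\ne i}\Sigma_{ij}\theta_j$ as an estimator of $\theta_i$. We remove an estimable part of this bias, and bound the remainder by a second estimable quantity.

4.1. *An estimable bound for the bias.* We use trigonometric polynomials $b$ and $q\ge0$ with frequencies in $[-1,1]$, and a polynomial $Q$, such that

$$(4.1)\qquad |g\,b(x)|\le1+Q(g)q(x)\qquad\text{for all real }g\text{ and }x.$$

In case (i), take $M=2$ and

$$b(x)=\sin x,\qquad q(x)=\sin^2(x/2),\qquad Q(g)=g^2-1.$$

Then (4.1) is the inequality $2|g\sin(x/2)\cos(x/2)|\le\cos^2(x/2)+g^2\sin^2(x/2)$.

In case (ii), fix an even $M\ge4+6/c$. Let $\mathcal A$ be the Taylor polynomial of $\arcsin$ of degree $M-1$, and take

$$b(x)=M^2\mathcal A\bigl(\sin(x/M^2)\bigr),\qquad q=b^M,\qquad Q(g)=g^M.$$

Then (4.1) follows from $|x|\le1+x^M$.

In both cases, $G(x)=x-b(x)$ is $O(|x|^{M+1})$ and $q(x)$ is $O(|x|^M)$ at zero. Put $K_0=\|q\|_\infty EQ(\zeta)$ with $\zeta\sim N(0,1)$, so that $K_0=0$ in case (i).

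Fix $\eta\in(0,1/2]$. For the upper bound, the frequency $\omega$ is defined by

$$(4.2)\qquad s^2=1+\eta^2,\qquad s^2\omega^2=(1-\eta)\log(d^2/p).$$

With $g_{ij}=\sqrt n\,\Sigma_{ij}$, let

$$B_i=\sum_{j\ne i}g_{ij}\,b(\omega\theta_j),\qquad W_i=\sum_{j\ne i}Q(g_{ij})\,q(\omega\theta_j).$$

Summing (4.1) over the support of $\theta$ gives

$$(4.3)\qquad |B_i|\le d+W_i .$$

Here $B_i$ is the scaled bias that we do not remove. The quantity $W_i$ can be estimated, and it exceeds $(K_0+\eta)d$ for very few of the variables with $\theta_i=0$.

REMARK 3. In case (i), equality holds in (4.1) exactly when $|\cot(x/2)|=|g|$. For $x=\omega\theta_j$, this places $\theta_j$ on a lattice of the form (3.1). The prior of Section 3 is thus built on the equality cases of (4.1).

4.2. *Explicit description.* For $f\in\{G,q\}$, let $f^\sharp$ be obtained by multiplying each term $e^{\mathrm i\nu x}$ of $f$ by $e^{s^2\omega^2\nu^2/2}$ and leaving the linear term unchanged. Then $Ef^\sharp(x+s\omega\zeta)=f(x)$ for $\zeta\sim N(0,1)$.

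THE SCREENING ALGORITHM.

*Splitting*: Draw an independent $\tilde z\sim N(0,I_n)$. Put $Y^{(1)}=Y-\tilde z/\eta$ and $Y^{(2)}=Y+\eta\tilde z$.

*Pilot*: With $\lambda_1=4\sqrt{(1+\eta^{-2})\ell}$, compute

$$\tilde\theta=\arg\min_{x}\bigl\{\|Y^{(1)}-Ax\|^2/2+\lambda_1\|x\|_1\bigr\},\qquad u=\tilde\theta+A'(Y^{(2)}-A\tilde\theta).$$

*Correction*: For each $i$, compute

$$\widehat\theta_i=a_i'Y-\frac1\omega\sum_{j\ne i}\Sigma_{ij}\,G^\sharp(\omega u_j),\qquad \widehat W_i=\sum_{j\ne i}Q(g_{ij})\,q^\sharp(\omega u_j).$$

*Output*:

$$(4.4)\qquad \widehat S=\bigl\{i:\ \omega\sqrt n\,|\widehat\theta_i|>2\eta d\ \text{ or }\ \widehat W_i>(K_0+2\eta)d\bigr\}.$$

A variable is kept if it appears large, or if its bias cannot be certified to be small.

**5. Discussion.** Theorem 1 uses only the normalization of the columns and the Gaussian noise. The converse has a narrower scope.

5.1. *What remains open.* We have determined the constant only in case (i) with $p/n\to\infty$, and only the rate in case (ii). For $p\ge d^2$, Theorem 1 still applies, but we do not claim that its logarithmic factor is sharp. The selector (4.4) relies on knowledge of $\sigma$, $d$ and the noise distribution. It is meant to establish attainability, and we have not studied its finite-sample performance.

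5.2. *Order of the quantifiers.* Our least favorable coefficients depend on the design. Theorem 1 therefore does not conflict with results in which $\beta$ is fixed before a random design is drawn. It limits every guarantee that rests on a property of the design and holds for all $d$-sparse $\beta$. This includes all guarantees of that form based on the SRC, restricted isometry or restricted eigenvalues.

## APPENDIX

We prove Theorem 1, Theorem 3, Theorem 2, the corollaries and Proposition 1, in that order. Four lemmas are stated where they are needed and proved at the end.

PROOF OF THEOREM 1. By enlarging $C_0$, we may assume that $d$ is large. Put $\tau=\sqrt n\,\kappa t_*/\sigma$ and $\kappa_1^2=\kappa^2d^2\omega^2/(d_1^2\log d)$. By (3.3), $\kappa_1^2\le\kappa^2+\epsilon_d$. Condition (3.5) is equivalent to

$$h_i\le n/\{n+\kappa_1^2(p-n)\}.$$

Since $\sum_ih_i\le n$, it holds for at least $(1-\kappa_1^2)(p-n)$ indices $i$.

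For each such $i$, Theorem 3 bounds the probability of $\{i\notin\widehat S\}$ under $\pi_i$ by

$$\operatorname{miss}(\widehat S,\kappa t_*)+d/p+C/\log d.$$

With a larger $C$, the same bound holds under $\pi_0$, and then under $\pi_0$ conditioned on $\Theta_d$. Summing the complementary probabilities over these $i$ gives (2.2). $\square$

For a smooth function $F$ on $\mathbb R$, define

$$({\rm A}.1)\qquad \mathcal L_\psi F=\int\{F(x)-F(0)-xF'(0)\}\,\nu_\psi(dx)=\alpha\sum_kw(\xi_k)\int_0^1(1-t)F''(t\xi_k)\,dt.$$

Put $\mathcal D_\psi=\mathcal L_\psi-\mathcal L_{\pi/2}$ and $k_\psi(y)=\mathcal D_\psi[\varphi(y-\cdot)]$.

LEMMA 1. *Let $\omega\ge1$ and $V=16\omega^4$. Then $m$ maps $(0,\pi)$ onto $\mathbb R$, $m(\pi/2)=0$, $|\nu_{\pi/2}|\le\alpha\omega^2/4$, and (3.2) holds. Moreover, for every $f\in L_2(\varphi_V)$,*

$$({\rm A}.2)\qquad |\mathcal D_\psi(f*\varphi)|\le C\alpha\omega^7e^{-\omega^2/2}\,\|f\|_{L_2(\varphi_V)}.$$

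LEMMA 2. *Let $a_1,\dots,a_N\in\mathbb R^n$ be any vectors of norm at most one, and let $V\ge2$. Put $Y=\sum_l\zeta_la_l+z$ with independent $\zeta_l\sim N(0,V-1)$ and $z\sim N(0,I_n)$. For measurable $F$ with $|F|\le1$, let $F_l(x)=E\{F(Y)\mid\zeta_l=x\}$. Then there are functions $f_l$ with*

$$F_l=EF(Y)+f_l*\varphi,\qquad \sum_l\|f_l\|^2_{L_2(\varphi_V)}\le2.$$

PROOF OF THEOREM 3. Under $\pi_i$, the total number of jumps in $Z$ and $\theta^{\rm aux}$ is Poisson. By (3.2)–(3.5), its mean is at most

$$(1+C/\omega^2)\Bigl\{\frac{p\alpha\omega^2}4+\frac{\tau^2h_i}{\alpha(1-h_i)}\Bigr\}+\Lambda\le(1+C/\omega^2)d_1+\frac d{\omega^2}\le d\Bigl(1-\frac1{2\omega}\Bigr).$$

Chebyshev's inequality gives $\pi_i(\Theta_d^c)\le C\omega^2/d$, and likewise for $\pi_0$. Coordinate $i$ receives a jump with probability at most $\alpha\omega^2/4+\Lambda/p\le d/p$. It remains to compare the laws of $Y$.

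Fix $F$ with $|F|\le1$ and put $\Psi(x)=EF(x+A\theta^{\rm aux}+z)$ for $x\in\mathbb R^n$. All derivatives of $\Psi$ are bounded. We claim that

$$({\rm A}.3)\qquad \sup_{x\in\mathbb R^n}\Bigl|\sum_{j=1}^p\mathcal D_{\psi_j}[\Psi(x+\cdot\,a_j)]\Bigr|\le C/\log d.$$

By translating $F$, it suffices to treat $x=0$. Given $N$ and $J_1,\dots,J_N$, let $F_l$ and $f_l$ be the functions of Lemma 2 for the vectors $a_{J_1},\dots,a_{J_N}$. Exchangeability and the identity $kP\{N=k\}=\Lambda P\{N=k-1\}$ give

$$E\sum_{l=1}^N\mathcal D_{\psi_{J_l}}F_l=\frac\Lambda p\sum_{j=1}^p\mathcal D_{\psi_j}[\Psi(\cdot\,a_j)].$$

The functional $\mathcal D_\psi$ vanishes on constants, and $\sum_l\|f_l\|_{L_2(\varphi_V)}\le\sqrt{2N}$. By (A.2), the sum in (A.3) is therefore bounded in absolute value by

$$\frac p\Lambda\sqrt{2\Lambda}\;C\alpha\omega^7e^{-\omega^2/2}\le C\sqrt d\,\omega^6e^{-\omega^2/2}\le C/\log d.$$

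This proves (A.3).

Now let $Z_j(t)$ and $Z_j^0(t)$ be independent compound Poisson processes with jump measures $\nu_{\psi_j}$ and $\nu_{\pi/2}$. Put

$$U_t=\sum_j\{Z_j(t)-t\,m(\psi_j)\}a_j,\qquad U^0_t=\sum_jZ_j^0(t)a_j.$$

By (3.4), $\sum_jm(\psi_j)a_j=-\tau a_i$. Thus $E\Psi(U_1)$ and $E\Psi(U_1^0)$ are the expectations of $F(Y)$ under $\pi_i$ and $\pi_0$. The sum in (A.3) is the difference of the generators of $U$ and $U^0$, applied to $\Psi$ at $x$. Hence

$$\Bigl|\frac{\partial}{\partial t}E\Psi(U_t+U^0_{1-t})\Bigr|\le C/\log d.$$

Integration over $[0,1]$ completes the proof. $\square$

In the next two lemmas, case (i) or (ii) holds and $\omega$ is given by (4.2). In both cases, for large $n$, we have $\omega^2\le\ell$ and $p\le d^2\le n^2$. Also $d\ell=o(n)$ and $\ell\sqrt n=o(d)$.

LEMMA 3. *With probability tending to one, a normalized Gaussian design has the following properties.*

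(a) *$\max_{i\ne j}|g_{ij}|\le3\sqrt\ell$, and $\|\Sigma_T-I\|\le C\sqrt{d\ell/n}$ for all $|T|\le5d$.*

(b) *For every $\theta\in\Theta_d$, at most $C\ell^M$ indices $i$ with $\theta_i=0$ satisfy $|B_i|>\eta d$ or $W_i>(K_0+\eta)d$.*

(c) *For all $|T|\le3d$, $i\in T$ and $v\in\operatorname{span}\{a_j:j\in T\}$,*

$$\Bigl|\sum_{j\notin T}(g_{ij}^2-1)(a_j'v)^2\Bigr|\le\frac{C\ell^{3/2}\sqrt{pd}}n\|v\|^2+\frac{2p}n(a_i'v)^2.$$

LEMMA 4. *Uniformly over $\theta\in\Theta_d$ and over designs with unit columns $a_j$ and the properties in Lemma 3,*

$$\max_i\bigl|\omega\sqrt n(\widehat\theta_i-\theta_i)-B_i\bigr|+\max_i|\widehat W_i-W_i|=o_P(d).$$

PROOF OF THEOREM 2. Work on the event that the left side in Lemma 4 is less than $\eta d$. If $i\notin\widehat S$, then (4.3) and (4.4) give

$$\omega\sqrt n\,|\theta_i|<(1+K_0+5\eta)d,\qquad\text{that is,}\qquad |\beta_i|<(1+K_0+5\eta)\frac{\sigma d}{n\omega}.$$

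In case (i), $K_0=0$ and $\omega^2/\log d\to(1-\eta)/(1+\eta^2)$, so the last bound is below $Kt_0$ if $\eta$ is small. In case (ii), take $\eta=1/2$. Then $\omega^2\ge(2c/5)\log d$, which gives a $K$ depending only on $c$.

If $i\in\widehat S$ and $\theta_i=0$, then $|B_i|>\eta d$ or $W_i>(K_0+\eta)d$. Lemma 3(b) bounds the number of such $i$. $\square$

PROOF OF COROLLARIES 1 AND 2. The first assertion of Corollary 1 and the lower bounds in Corollary 2 follow from (2.2). The second assertion of Corollary 1 follows from

$$\frac{t_*^2}{d\lambda_{\rm univ}^2}=\frac{d(1-n/p)}{2n\log d\,\log p}.$$

For the upper bounds, use the selector of Theorem 2 and replace its output by the empty set when it has more than $2d$ elements. $\square$

PROOF OF PROPOSITION 1. Put $\beta_j=-(\lambda/4)\operatorname{sgn}(\Sigma_{1j})$ for $2\le j\le d$, $\beta_1=(\lambda/4)\sum_{j=2}^d|\Sigma_{1j}|$, and $\beta_j=0$ otherwise. By the law of large numbers, $\beta_1\sqrt n/(\lambda d)\to\sqrt{2/\pi}/4>1/6$ in probability. Moreover,

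$$A\beta=-\frac\lambda4\sum_{j=2}^dv_j,\qquad v_j=\operatorname{sgn}(\Sigma_{1j})(a_j-\Sigma_{1j}a_1).$$

Given $a_1$ and $a_k$, the variables $a_k'v_j$, $j\ne k$, are independent, symmetric and sub-Gaussian with variance proxy $C/n$. A union bound over $k$ gives $\|\Sigma\beta\|_\infty\le(\lambda/4)(1+C\sqrt{d\ell/n})$ with probability tending to one. Also $\|X'\varepsilon/n\|_\infty\le\lambda_{\rm univ}\le\lambda/2$ with probability tending to one. Then $\|X'y/n\|_\infty<\lambda$, so the solution path has not left the origin when it first reaches level $\lambda$. $\square$

PROOF OF LEMMA 1. The partial fraction expansions of $\csc^2$ and $\cot$ give

$$\sum_k\xi_k^{-2}=\frac{\omega^2}4(1+\cot^2\psi),\qquad \lim_{N\to\infty}\sum_{|k|\le N}\xi_k^{-1}=\frac\omega2\cot\psi.$$

The function $\{1-w(x)\}/x$ is odd, vanishes at infinity and has total variation $C/\omega$. Comparing its lattice sums with its integral yields

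$$|m(\psi)-(\alpha\omega/2)\cot\psi|\le C\alpha/\omega.$$

As $m$ is continuous, it is onto, and $m(\pi/2)=0$ by symmetry. Since $w\le1$, we have $|\nu_{\pi/2}|\le\alpha\omega^2/4$ and

$$|\nu_\psi|\le\alpha\omega^2/4+(|m(\psi)|+C\alpha/\omega)^2/\alpha.$$

This implies (3.2), because $\omega|m|\le\alpha\omega^2/4+m^2/\alpha$.

We next bound $k_\psi$ in two ways. By Poisson summation,

$$\sum_kw(\xi_k)e^{\mathrm iv\xi_k}=\frac{\omega^2}{\sqrt{2\pi}}\sum_{r\in\mathbb Z}e^{2\mathrm ir\psi}e^{-\omega^2(v-r\omega)^2/2}.$$

The term $r=0$ does not depend on $\psi$. The remaining terms total at most $C\omega^2e^{-\omega^2(\omega-|v|)_+^2/2}$ in absolute value. By (A.1) and Fourier inversion of $\varphi$,

$$({\rm A}.4)\qquad |k_\psi(y)|\le C\alpha\omega^2\int v^2e^{-v^2/2-\omega^2(\omega-|v|)_+^2/2}\,dv\le C\alpha\omega^5e^{-\omega^2/2}.$$

The last step uses $v^2+\omega^2(\omega-|v|)^2\ge\omega^2-1$.

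For the second bound, note that $|\varphi''(y-t\xi_k)|\le Ce^{-y^2/16}$ when $|\xi_k|\le|y|/2$ and $0\le t\le1$. Otherwise $w(\xi_k)^{1/2}\le e^{-y^2/(16\omega^2)}$. Since $\sum_kw(\xi_k)^{1/2}\le C\omega^2$,

$$({\rm A}.5)\qquad \alpha\sum_kw(\xi_k)\sup_{0\le t\le1}|\varphi''(y-t\xi_k)|\le C\alpha\omega^2e^{-y^2/(16\omega^2)}$$

for every phase. This bounds $|k_\psi(y)|$. By Fubini's theorem, it also shows that $\mathcal D_\psi(f*\varphi)=\int fk_\psi$ for $f\in L_2(\varphi_V)$.

Using (A.4) for $|y|\le\sqrt V=4\omega^2$ and (A.5) elsewhere, we obtain $\int k_\psi^2/\varphi_V\le C\alpha^2\omega^{14}e^{-\omega^2}$. The Cauchy–Schwarz inequality gives (A.2). $\square$

PROOF OF LEMMA 2. Put $L^2=V-1$, $r_0=L^2/V\ge1/2$ and $R=\operatorname{Cov}(E[\zeta\mid Y])/L^2$. Then $0\preceq R\preceq I$. Since

$$\operatorname{Var}(\zeta_l\mid Y)\ge\operatorname{Var}(\zeta_l\mid Y,\ \zeta_k\text{ for }k\ne l)\ge L^2/(1+L^2),$$

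we have $R_{ll}\le r_0$. The Schur product theorem gives, for $r\ge1$,

$$R^{\circ r}\preceq I\circ R^{\circ(r-1)}\preceq r_0^{\,r-1}I.$$

Let $H_r$ be the orthonormal Hermite polynomials, and put $T_{l,r}=E\{H_r(\zeta_l/L)\mid Y\}$. Let $\tilde\zeta$ be a conditionally independent copy of $\zeta$ given $Y$. The pair $(\zeta,\tilde\zeta)$ is Gaussian with cross-covariance $L^2R$, so

$$ET_{l,r}T_{k,r'}=EH_r(\zeta_l/L)H_{r'}(\tilde\zeta_k/L)=1\{r=r'\}R_{lk}^r.$$

The spaces $\operatorname{span}\{T_{l,r}:l\le N\}$ are therefore mutually orthogonal. Let $\mathcal P_r$ be the corresponding projections. The Hermite coefficients of $F_l$ are $c_{l,r}=EF(Y)T_{l,r}$, and the bound on the Gram matrix $R^{\circ r}$ gives

$$\sum_lc_{l,r}^2\le r_0^{\,r-1}\|\mathcal P_rF\|^2.$$

Define $f_l(y)=\sum_{r\ge1}r_0^{-r/2}c_{l,r}H_r(y/\sqrt V)$. Then

$$\sum_l\|f_l\|^2_{L_2(\varphi_V)}\le r_0^{-1}\sum_r\|\mathcal P_rF\|^2\le2.$$

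By Mehler's formula, convolution with $\varphi$ maps $H_r(\cdot/\sqrt V)$ to $r_0^{r/2}H_r(\cdot/L)$. Hence $F_l=EF(Y)+f_l*\varphi$ almost everywhere, and everywhere by continuity. $\square$

PROOF OF LEMMA 3. We use standard facts about Gaussian singular values, nets, Bernstein's inequality and concentration on the sphere [Vershynin (2018)].

(a) The first bound follows from $P\{|g_{ij}|>x\}\le2e^{-x^2/2}$. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$. Take $x=C\sqrt{d\ell}$, apply a union bound over $T$ and normalize the columns.

(b) Let $S$ be the support of $\theta$. Let $J$ be a set of at most $d$ indices outside $S$ with $|B_i|>\eta d$. By (a),

$$|J|\eta^2d^2\le n\|\Sigma_{J,S}\|^2\,d\|b\|_\infty^2\le Cd^2\ell.$$

Since $\ell=o(d)$, there are at most $C\ell$ such indices.

For $W_i$, put $\bar Q(g)=Q(|g|\wedge3\sqrt\ell)\le Q(g)$. Fix $T$ with $|T|\le d$ and condition on its columns, assuming $\|\Sigma_T\|\le2$. The function $a\mapsto\sum_{j\in T}\bar Q(\sqrt n\,a_j'a)$ has Lipschitz constant at most $C\ell^{(M-1)/2}\sqrt{nd}$. On the unit sphere it is therefore sub-Gaussian with variance proxy $Cd\ell^{M-1}$. Its mean is at most $dK_0/\|q\|_\infty$, because the even moments of $g_{ij}$ do not exceed the Gaussian ones. Hence, for $J$ disjoint from $T$, the inequality

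$$({\rm A}.6)\qquad \frac1{|J|}\sum_{i\in J}\sum_{j\in T}\bar Q(g_{ij})\le\frac{(K_0+\eta)d}{\|q\|_\infty}$$

fails with probability at most $\exp\{-|J|d/(C\ell^{M-1})\}$.

Take $|J|=\lceil C_1\ell^M\rceil$ with $C_1$ large. There are at most $e^{3d\ell}$ pairs $(J,T)$, so (A.6) holds for all of them with probability tending to one. On the event in (a), $\bar Q(g_{ij})=Q(g_{ij})$. Apply (A.6) to $T=\{j:q(\omega\theta_j)>x\}\subseteq S$ and integrate over $0<x<\|q\|_\infty$. The average of $W_i$ over any such $J$ disjoint from $S$ is then at most $(K_0+\eta)d$. This proves (b).

(c) Let $\bar Q(g)=(g^2\wedge9\ell)-1$. Condition on the columns in $T$, and fix a unit vector $v$ in their span. The variables $\bar Q(g_{ij})\,n(a_j'v)^2$, $j\notin T$, are independent with sub-exponential norm at most $C\ell$. Without truncation, their mean is $\{2n(a_i'v)^2-2\}/(n+2)$. Truncation changes it by at most $2n^2p^{-9/2}$. The mean is thus at most $2(a_i'v)^2+3/n$ in absolute value.

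By Bernstein's inequality, the centered sum is at most $C\ell\sqrt{pd\ell}$ in absolute value, except with probability $2e^{-10d\ell}$. This sum is a quadratic form in $v$, so it suffices to take a union bound over a $1/4$-net of size $9^{3d}$ and over $(i,T)$. Dividing by $n$ and using $p/n\le\sqrt{pd}$ and (a) gives (c). $\square$

PROOF OF LEMMA 4. *The pilot.* The vectors $Y^{(1)}$ and $Y^{(2)}$ are independent, with mean $A\theta$ and noise variances $1+\eta^{-2}$ and $s^2$. Let $S$ be a set of size $d$ containing the support of $\theta$, and let $\widehat\theta^o$ be the least squares fit of $Y^{(1)}$ on $S$.

We use Theorems 2(i) and 6 and Remark 5 of Zhang (2010), applied to the LASSO with his $d^*=2d$, $\alpha=1/2$ and $\epsilon=1/p$. If all $\Sigma_T$ with $|T|\le2d$ have eigenvalues in $[0.9,1.1]$ and $d$ is large, they give the following with probability at least $1-2/p$: the pilot has fewer than $d$ nonzero entries outside $S$, and $\|\tilde\theta-\widehat\theta^o\|\le2\lambda_1\sqrt d$.

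The eigenvalue condition holds by Lemma 3(a). Also $\|A'(Y^{(1)}-A\theta)\|_\infty\le\lambda_1$ with probability tending to one. Put $\Delta=\theta-\tilde\theta$. These facts and the optimality conditions of the LASSO give

$$|S\cup\operatorname{supp}\Delta|\le2d,\qquad \|\Delta\|^2\le Cd\ell,\qquad \|\Sigma\Delta\|_\infty\le C\sqrt\ell.$$

We condition on a value of $Y^{(1)}$ for which these hold. Then

$$u=\theta+e+sA'z^*,\qquad e=(\Sigma-I)\Delta,\qquad z^*\sim N(0,I_n).$$

By Lemma 3(a), with $\rho=C\ell^{3/2}\sqrt{d/n}$,

$$({\rm A}.7)\qquad \omega\|e_T\|\le\rho\sqrt d\quad\text{and}\quad\omega\|e_T\|_1\le2\rho d\qquad\text{for all }|T|\le3d.$$

In particular, $\omega|e_j|\le\rho$ outside the set $S_1$ of the $d$ largest $|e_j|$. In case (i), $\ell\rho\to0$ and $\sqrt\ell\,p\rho^3=o(d)$. In case (ii), $\rho\le n^{-c/3}$ and $p\rho^{M-4}\le1$ for large $n$.

Since $\omega\sqrt n\|A'z\|_\infty=O_P(\ell\sqrt n)=o_P(d)$, it suffices to prove

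$$({\rm A}.8)\qquad \max_i\Bigl|\sum_{j\ne i}c_{ij}\{f^\sharp(\omega u_j)-f(\omega\theta_j)\}\Bigr|=o_P(d)$$

for $(f,c_{ij})=(G,g_{ij})$ and for $(f,c_{ij})=(q,Q(g_{ij}))$. In both cases $|c_{ij}|\le C\ell^{M/2}$.

*The means.* The conditional mean of the sum in (A.8) is

$$\sum_{j\ne i}c_{ij}\{f(\omega\theta_j+\omega e_j)-f(\omega\theta_j)\}.$$

Use the Lipschitz property of $f$ and (A.7) on $S\cup S_1$, and the vanishing of $f$ at zero elsewhere. For $f=G$, this gives the bound $C\sqrt\ell(\rho d+p\rho^{M+1})=o(d)$. For $f=q$ in case (ii), it gives $C\ell^{M/2}(\rho d+p\rho^M)=o(d)$.

For $f=q$ in case (i), let $T=S\cup\operatorname{supp}\Delta\cup\{i\}$ and $v=A\Delta$. The terms in $T$ contribute at most $C\ell\rho d=o(d)$. Outside $T$, we have $\theta_j=0$ and $e_j=a_j'v$. Replacing $q(x)$ by $x^2/4$ in these terms costs at most $C\ell(\rho^2d+p\rho^4)=o(d)$. Since $\|v\|^2\le Cd\ell$ and $(a_i'v)^2\le C\ell$, Lemma 3(c) bounds what remains by

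$$C\ell^{7/2}d\sqrt{pd}/n+C\ell^2p/n=o(d).$$

*The fluctuations.* Regard $F=\sum_{j\ne i}c_{ij}f^\sharp(\omega u_j)$ as a function of $z^*$, and let $|\cdot|$ denote the Hilbert–Schmidt norm of a tensor. The Maurey–Pisier inequality [Pisier (1986)] gives

$$\bigl\||\Phi-E\Phi|\bigr\|_{L_k}\le C\sqrt k\,\bigl\||\nabla\Phi|\bigr\|_{L_k}$$

for $k\ge2$ and smooth Euclidean-valued functions $\Phi$ of a standard Gaussian vector. Iterating it, as in Adamczak and Wolff (2015), yields

$$({\rm A}.9)\qquad \|F-EF\|_{L_k}\le C_{k,D}\Bigl\{\sum_{1\le r<D}|E\nabla^rF|+\sup|\nabla^DF|\Bigr\}.$$

Here

$$\nabla^rF=(s\omega)^r\sum_{j\ne i}c_{ij}(f^\sharp)^{(r)}(\omega u_j)\,a_j^{\otimes r},$$

and the Gram matrix of the tensors $a_j^{\otimes r}$ is $\Sigma^{\circ r}$.

In case (i), take $D=1$. Splitting the columns into blocks of size $d$ shows that $\|\Sigma\|\le2\lceil p/d\rceil=d^{o(1)}$. In case (ii), take $D=5$. Then $\|\Sigma^{\circ5}\|\le1+p(9\ell/n)^{5/2}\le2$. Since $|(f^\sharp)^{(D)}|\le Ce^{s^2\omega^2/2}$, (4.2) gives in both cases

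$$\sup|\nabla^DF|\le d^{o(1)}\sqrt p\,e^{s^2\omega^2/2}=d^{1+o(1)}(d^2/p)^{-\eta/2}.$$

In case (ii) we must also bound the terms $1\le r\le4$ in (A.9). We have $E(f^\sharp)^{(r)}(\omega u_j)=f^{(r)}(\omega\theta_j+\omega e_j)$. The indices in $T=S\cup S_1$ contribute at most $d^{1/2+o(1)}$ to $|E\nabla^rF|$, because $\|\Sigma_T^{\circ r}\|\le\|\Sigma_T\|\le2$. The other indices contribute at most $d^{o(1)}p\rho^{M-4}\le d^{o(1)}$.

Thus $\|F-EF\|_{L_k}\le C_kd^{1-\delta}$ for some $\delta>0$ that does not depend on $k$. Choose $k>2/\delta$. Markov's inequality and a union bound over the $p\le d^2$ values of $i$ give (A.8). $\square$
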